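# Guarding Multiple Secrets at Least Cost: Sharp Privacy-Distortion Tradeoffs for Union Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A data holder who publishes a distribution may need to conceal several of its summary statistics. Wang, Wei, Ghassemi, Kreačić and Potluru formalized this requirement as union privacy and stated a general lower bound on the Wasserstein distortion it forces. We show that their inequality fails for every number of secrets $d\ge2$, and we replace it with a family of bounds valid for all priors, secrets and mechanisms. In their parametrization, we find the optimal constant as the privacy budget tends to $0$ and the optimal exponent as it tends to $1$. The other bounds in the family have the optimal constant at every budget, and can exceed the earlier expression by an unbounded factor. For Gaussian data with a wide uniform prior, we give a mechanism that matches our bound up to a factor $1+o(1)$. This holds as the budget tends to $0$, uniformly in the number of secrets and their tolerances. It also holds at any fixed budget as the number of secrets with equal tolerances grows.

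## 1 Introduction

Shared data can disclose aggregate quantities, such as average revenue or traffic volume, that its owner considers confidential. Summary statistic privacy [1] measures this risk by the probability that an attacker estimates a secret within a given tolerance. Wang et al. [2] extended the framework to $d$ secrets with tolerances $\epsilon_1,\dots,\epsilon_d$. Under their principal metric, *union privacy*, the attacker wins if at least one estimate is accurate.

Their main theorem [2, Thm. 4.1] asserts that keeping the attacker's winning probability at most $T$ requires distortion

$$\Delta>2\gamma^{\rm union}\lceil N\rceil\,\bar\epsilon,\qquad N=\frac1{1-(1-T)^{1/d}}-1,\qquad \bar\epsilon=\prod_{i}\epsilon_i^{1/d}. \tag{1}$$

The ratio $\gamma^{\rm union}$ converts the geometric mean of differences between secrets into a distance between distributions.

Inequality (1) misses the true tradeoff in both directions. It can be far too small, because a geometric mean discounts the secrets that are expensive to hide. It can also exceed the distortion of an actual mechanism.

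### 1.1 Main contributions

**General Lower Bound (§4).** We bound the distortion in terms of a ratio $\gamma_p$ defined by the power mean of order $p\in\{0\}\cup[1,2]$, where $\gamma_0=\gamma^{\rm union}$. The main tool is a decoupling lemma: after reweighting the posterior, the single-secret risks satisfy the constraint they would satisfy if the secrets were independent.

**Optimality (§5).** For $1\le p\le2$, our constant is best possible at every $T$. For $p=0$, the best dimension-free factor multiplying $2\gamma^{\rm union}N\bar\epsilon$ tends to $\sqrt2e^{-3/2}$ as $T\to0$, and equals $(1-T)^{1+o(1)}$ as $T\to1$.

**Mechanism Design (§6).** For the Gaussian case study of [2], we determine the optimal distortion asymptotically, including its leading constant and its dependence on each tolerance. The matching mechanism uses a single random point of the sphere in $\mathbb R^3$ to perturb all the secrets.

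## 2 Related Work

**Summary Statistic Privacy.** Lin et al. [1] proved $\Delta>2\gamma\epsilon(\lceil1/T\rceil-1)$ for one secret by conditioning on a release and covering the range of the secret with guesses. Wang et al. [2] used a grid of such guesses and proposed a quantization mechanism. We keep their model and the conditioning step. We know of no earlier correction or sharpening of (1).

| | Secrets | General lower bound | Mechanism guarantee |
|---|---|---|---|
| Lin et al. [1] | one | valid | constant factor in case studies |
| Wang et al. [2] | many | fails for $d\ge2$ | factor depending on tolerances and bins |
| This paper | many | valid and sharp (Thm. 5.2) | factor $1+o(1)$ in the Gaussian case |

**Leakage-Based Methods.** Liao et al. [3] optimize leakage measures under hard distortion constraints. Statistic maximal leakage [4] removes the dependence on a prior for a known secret. These works use objectives different from union privacy.

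**Mathematical Tools.** Our decoupling lemma uses the first-order condition of Nash's bargaining solution [5]. Smoothing a concentration function with uniform noise is a standard device; see Bobkov and Chistyakov [6]. Lemma A.3 is a known consequence of the nonnegative curvature of Wasserstein space, a case of the Lang–Schroeder–Sturm inequality; see [7].

Our mechanism combines Horn's theorem [8] with Archimedes' theorem that the sphere in $\mathbb R^3$ has uniform marginals. Perlman and Wellner [9] study such distributions and the second-moment obstruction above dimension three. The existence of uniform marginals inside a ball is also related to joint mixability [10]. One of our constructions uses Kahn's theorem on projective planes [11].

## 3 Problem Formulation

**Notation.** For $z\in\mathbb R^d$ and $p>0$, put $\|z\|_p=(\sum_i|z_i|^p)^{1/p}$ and $M_p(z)=d^{-1/p}\|z\|_p$. Put $M_0(z)=\prod_i|z_i|^{1/d}$. Throughout, $0<T<1$, $\epsilon_i>0$, and

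$$L=\ln\frac1{1-T},\qquad N=\frac1{e^{L/d}-1},\qquad\bar\epsilon=M_0(\epsilon).$$

These agree with the definitions in (1).

**Data and Secrets.** A Euclidean parameter $\theta$, drawn from a prior $\omega_\Theta$, specifies a data distribution $\omega_{X_\theta}$ with finite second moment. The secrets are $g(\theta)=(g_1(\theta),\dots,g_d(\theta))\in\mathbb R^d$. All parameter sets, maps and kernels are Borel.

**Mechanism and Threat Model.** A randomized mechanism maps $\theta$ to a released parameter $\theta'$. The attacker knows the prior and the mechanism, observes $\theta'$, and outputs a guess $\hat g(\theta')\in\mathbb R^d$.

### 3.1 Metrics

Following [2], let $\mathfrak D(\theta_1,\theta_2)$ be the Wasserstein-2 distance between the corresponding data distributions.

**Privacy Metric.** The union privacy risk is

$$\Pi=\sup_{\hat g}\ \mathbb P\big(|\hat g_i(\theta')-g_i(\theta)|\le\epsilon_i\text{ for some }i\big).$$

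**Distortion Metric.** The distortion $\Delta$ is the supremum of $\mathfrak D(\theta,\theta')$ over $\theta\in\operatorname{Supp}(\omega_\Theta)$ and $\theta'$ in the support of the output on $\theta$.

**Objective.** We seek $\Delta_{\rm opt}$, the infimum of $\Delta$ over mechanisms with $\Pi\le T$.

## 4 General Lower Bound on Privacy-Distortion Tradeoffs

Define $R_p(\theta_1,\theta_2)=M_p(g(\theta_1)-g(\theta_2))$ and

$$\gamma_p=\inf\Big\{\frac{\mathfrak D(\theta_1,\theta_2)}{2R_p(\theta_1,\theta_2)}:\ \theta_1,\theta_2\in\operatorname{Supp}(\omega_\Theta),\ R_p(\theta_1,\theta_2)>0\Big\}.$$

Then $\gamma_0=\gamma^{\rm union}$, and $\gamma_1$ is the ratio that [2] uses for its other metrics. The ways of dividing the budget among the secrets are described by

$$\mathcal A_T=\Big\{a\in(0,\infty)^d:\ \prod_i\frac{a_i}{a_i+\epsilon_i}\ge1-T\Big\}.$$

Finally, let

$$c_p=\sqrt2\Big(\frac2{(p+1)(p+2)}\Big)^{1/p}\quad(p>0),\qquad c_0=\sqrt2\,e^{-3/2}.$$

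In particular, $c_1=\sqrt2/3$ and $c_2=1/\sqrt3$.

**Theorem 4.1 (Lower bound for union privacy).** *For every data family, prior and choice of secrets, every mechanism with $\Pi\le T$ satisfies the following.*

*(i) For $1\le p\le2$,*

$$\Delta\ \ge\ 2\gamma_p\min_{a\in\mathcal A_T}\max\big\{c_pM_p(a),\ d^{-1/p}\|a\|_\infty\big\}. \tag{2}$$

*In particular,*

$$\Delta\ \ge\ 2c_p\gamma_p\max\Big\{N\bar\epsilon,\ \frac{d(1-T)}T\,M_{p/(p+1)}(\epsilon)\Big\}. \tag{3}$$

*(ii) For $p=0$,*

$$\Delta\ \ge\ 2\gamma_0N\bar\epsilon\cdot\max\Big\{c_0(1-T)^6,\ \frac{1-T}{2e}\Big\}. \tag{4}$$

(Proof in App. A.1.) For $d=1$, (2) gives the bound of [1] without the rounding. For several secrets, the second term of (3) replaces the geometric mean of the tolerances by a mean that can be arbitrarily larger. Part (ii) is the valid form of (1), and §5 shows that an extra factor is unavoidable.

**Proof Sketch.** Fix a release whose posterior has risk at most $T$. For a distribution $\nu$ on the support of this posterior, let $t_i$ be the best probability of guessing secret $i$ alone. Choose $\nu$ to maximize $\prod_i(1-t_i)$. The minimax theorem gives independent random guesses that all miss with probability at most $\prod_i(1-t_i)$, at every point of the support. Hence this product is at least $1-T$, so $a_i=\epsilon_i(1/t_i-1)$ defines a point of $\mathcal A_T$. Two independent draws from $\nu$ typically differ by order $a_i$ in secret $i$, while their mean squared Wasserstein distance is at most $2\Delta^2$. The case $p=0$ needs more care, because one tied coordinate makes $R_0$ vanish.

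## 5 Optimality of the Lower Bound

**Proposition 5.1.** *Inequality (1) is false for $d=2$, even with the ceiling removed.*

*Proof.* Let the data distribution be $\mathcal N(\theta,I_2)$, with $\theta$ uniform on

$$(1,3),\quad(3,-1),\quad(-1,-3),\quad(-3,1).$$

Take $g(\theta)=\theta$ and $\epsilon_1=\epsilon_2=0.99$, and always release $\theta'=0$. Each coordinate of a guess is accurate for at most one of the four points, so $\Pi=1/2$. The distortion is $\sqrt{10}<3.2$. By the AM–GM inequality, $2\gamma_0\ge\sqrt2$. At $T=1/2$ we have $N=1+\sqrt2$, so $2\gamma_0N\bar\epsilon>3.3$. ∎

The proof in [2] bounds the product of the ranges of the secrets, then applies $\gamma^{\rm union}$ as if one pair of parameters attained all these ranges. Different secrets can attain their ranges on different pairs.

To measure the best possible replacement, let

$$\kappa_p(T)=\inf\frac{\Delta}{2\gamma_pN\bar\epsilon}.$$

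The infimum is over all $d$, tolerances, data families, priors and secrets with $\gamma_p>0$, and all mechanisms with $\Pi\le T$. Inequality (1) would imply $\kappa_0\ge1$.

**Theorem 5.2 (Optimal constants and exponent).**

*(a) For $1\le p\le2$ and every $T$, $\ \kappa_p(T)=c_p$.*

*(b) For every $T$, $\ c_0(1-T)^6\le\kappa_0(T)\le c_0$. Hence $\kappa_0(T)\to\sqrt2e^{-3/2}\approx0.316$ as $T\to0$.*

*(c) As $T\to1$,*

$$\frac{1-T}{2e}\ \le\ \kappa_0(T)\ \le\ O\Big((1-T)\ln^6\frac1{1-T}\Big).$$

*The upper bounds already hold for Gaussian location families with linear secrets.*

(Proof in App. A.2.) By (c), multiplying the right side of (1) by a positive universal constant cannot repair it.

## 6 A Case Study: Multivariate Gaussian

Consider Gaussians with diagonal covariance and parameter $\theta=(\mu_1,\dots,\mu_k,\sigma_1,\dots,\sigma_k)$, where $\sigma_j\ge0$. The secrets are $d$ distinct coordinates of $\theta$. In this family, $\mathfrak D(\theta_1,\theta_2)=\|\theta_1-\theta_2\|_2$ [12]. Define

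$$\|a\|_*=\max\big\{\|a\|_\infty,\ \|a\|_2/\sqrt3\big\},\qquad G=\min_{a\in\mathcal A_T}\|a\|_*. \tag{5}$$

**Proposition 6.1.** *For every prior, $\Delta_{\rm opt}\ge G\ge\frac{1-T}{\sqrt3\,T}\|\epsilon\|_{2/3}$. For equal tolerances, $G=\max\{1,\sqrt{d/3}\}\,N\bar\epsilon$. In general,*

$$\frac{1-T}T\,\Lambda\ \le\ G\ \le\ \frac\Lambda L,\qquad\Lambda=\sum_i\frac{\epsilon_i}{y_i}.$$

*Here $y_i=1$ if $d\le3$. If $d>3$, then $y_i=\min\{1,\alpha\epsilon_i^{1/3}\}$, with $\alpha>0$ chosen so that $\sum_iy_i^2=3$.*

(Proof in App. A.3.) The gain over the earlier expression is unbounded, even if that expression is optimized over subsets of the secrets. Take $\epsilon_i=i^{-3/2}$. For any $n$ of these secrets, the Gaussian form of (1), given in [2, Prop. 6.1], is at most

$$\sqrt n\cdot\frac nT\cdot(n!)^{-3/(2n)}\le\frac{e^{3/2}}T.$$

Proposition 6.1 gives at least $\frac{1-T}{\sqrt3\,T}(\ln d)^{3/2}$.

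The following mechanism approaches $G$.

> **Algorithm 1: Spherical noise mechanism.**
>
> **Input:** parameter $\theta$, tolerances $\epsilon$, budget $T$.
>
> 1. Take a minimizer $a$ in (5). Set $b_i=a_i+\epsilon_i$, $\ w_i=\sqrt{\epsilon_ib_i}$, $\ h_i=b_i+w_i$ and $v_i=\epsilon_i+w_i$.
> 2. Take a $d\times3$ matrix $H$ with row lengths $h_i$ and operator norm at most $\|h\|_*$ (Lemma A.6).
> 3. Independently draw $\xi$ uniformly from the unit sphere of $\mathbb R^3$ and each $V_i$ uniformly from $[-v_i,v_i]$. Set $Z=H\xi+V$.
> 4. Add $Z_i$ to secret $i$, replace each standard deviation by its absolute value, and release the result.

**Proposition 6.2 (Performance of the mechanism).** *Algorithm 1 satisfies*

$$\Delta_{\rm Alg.1}\le\bar\Delta:=\big(\sqrt G+2\sqrt{\|\epsilon\|_2}\big)^2,\qquad\Pi\le T_0+\delta.$$

*Here $T_0=1-\exp(-\sum_i\epsilon_i/b_i)<T$, and $\delta$ is the supremum of the total variation distance between the prior and its translates by vectors of length at most $\bar\Delta$ in the secret coordinates.*

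*In particular, suppose the secrets are uniform on a box with sufficiently long sides and independent of the other parameters. Then $\Pi\le T$ and*

$$G\le\Delta_{\rm opt}\le\Delta_{\rm Alg.1}\le(1+2\sqrt\zeta)^2\,G,\qquad\zeta=\frac{\sqrt3\,T}{1-T}\cdot\frac{\|\epsilon\|_2}{\|\epsilon\|_{2/3}}.$$

(Proof in App. A.4.) The quotient $\|\epsilon\|_2/\|\epsilon\|_{2/3}$ is at most $1$, and it equals $1/d$ for equal tolerances. For these wide priors we obtain two asymptotic formulas:

- As $T\to0$, $\ \Delta_{\rm opt}=(1+O(\sqrt T))\,\Lambda/T$, uniformly in $d$ and $\epsilon$.
- For fixed $T$ and equal tolerances, $\Delta_{\rm opt}\sim d^{3/2}\bar\epsilon/(\sqrt3\,L)$ as $d\to\infty$.

Thus (2) with $p=2$ is asymptotically exact for every $d$ and every tolerance vector. Since $\gamma_0\ge\sqrt d/2$ in this family, taking equal tolerances and small $T$ also disproves (1) for every $d\ge2$.

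With equal tolerances and bins, the mechanism of [2] has distortion $2\sqrt d\,(N+1)\bar\epsilon$. For $d\ge3$, Algorithm 1 asymptotically improves on it by a factor $2\sqrt3$. It improves on releasing bin midpoints by a factor $\sqrt3$.

## 7 Conclusion and Future Work

We have replaced the general lower bound for union privacy with bounds that are valid and sharp, and determined the asymptotic Gaussian tradeoff. We have not determined $\kappa_0(T)$ exactly at intermediate budgets, or the best constants for fixed $d\ge2$ when $p<2$. Our matching mechanism needs a wide prior, and a narrow prior can force more distortion. Sharp constants for the intersection and group metrics of [2] are another natural target.

# Appendix

## A Proofs

Let $U,U'$ be independent and uniform on $[0,1]$, and put $W=|U-U'|$. Then $\mathbb P(W>w)=(1-w)^2$ on $[0,1]$. Integration gives

$$(\mathbb EW^p)^{1/p}=c_p/\sqrt2,\qquad\mathbb E\ln W=-3/2. \tag{6}$$

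### A.1 Proof of Theorem 4.1

We may assume $\Delta<\infty$ and $\gamma_p>0$. Say that a guess $z\in\mathbb R^d$ *misses* $\theta$ if $|g_i(\theta)-z_i|>\epsilon_i$ for all $i$.

**Lemma A.1 (Finite reduction).** *Let $\Pi\le T<T'<1$. There are a parameter $\theta'$, a finite set $S\subseteq\operatorname{Supp}(\omega_\Theta)$ and a distribution $\lambda$ on $S$ with the following properties. Every $\theta\in S$ has $\mathfrak D(\theta,\theta')\le\Delta$, and every guess misses with $\lambda$-probability at least $1-T'$.*

*Proof.* For almost every $\theta'$, the posterior is concentrated on points of the prior's support within distance $\Delta$ of $\theta'$.

Consider the Borel set of pairs $(\theta',z)$ for which $z$ has posterior success probability greater than $T$. By the Jankov–von Neumann theorem [13, Thm. 18.1], it has a universally measurable selector on its projection. If this projection had full measure, a Borel version of the selector would be an attack with success probability greater than $T$. So we can fix a $\theta'$ whose posterior is concentrated as above and gives every guess success probability at most $T$.

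Draw independent samples from this posterior. By the multivariate Glivenko–Cantelli theorem, the empirical law of their secrets converges almost surely, uniformly over products of intervals. By inclusion–exclusion, success probabilities converge uniformly over guesses. A sufficiently long sample supplies $S$ and $\lambda$. ∎

**Lemma A.2 (Decoupling).** *Let $\lambda$ be a distribution on a finite set $S$ under which every guess misses with probability at least $s>0$. Then there is a distribution $\nu$ on $S$ such that*

$$\prod_i(1-t_i)\ge s,\qquad\text{where }\ t_i=\max_{z\in\mathbb R}\nu\big(|g_i-z|\le\epsilon_i\big).$$

*Proof.* Let $\mathcal F_i$ be the finite family of sets $\{\theta\in S:|g_i(\theta)-z|>\epsilon_i\}$, for $z\in\mathbb R$. For a distribution $\rho$ on $S$, put $u_i(\rho)=\min_{F\in\mathcal F_i}\rho(F)$. These functions are continuous and concave.

Let $\nu$ maximize $\prod_iu_i$, and put $u_i^*=u_i(\nu)=1-t_i$. Each $u_i^*$ is positive, since $u_i(\lambda)\ge s$ for every $i$. For any $\rho$ and $0\le x\le1$, concavity and maximality give

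$$\prod_i\big((1-x)u_i^*+xu_i(\rho)\big)\le\prod_iu_i^*.$$

Differentiating at $x=0$ gives $\sum_iu_i(\rho)/u_i^*\le d$. Equivalently,

$$\max_\rho\ \min_{F_1,\dots,F_d}\ \sum_i\frac{\rho(F_i)}{u_i^*}\le d.$$

By the minimax theorem for finite games, there are random sets $F_i\in\mathcal F_i$ such that $\sum_i\mathbb P(\theta\in F_i)/u_i^*\le d$ for every $\theta\in S$. This condition involves only their marginal laws, so we may take them independent. The AM–GM inequality then gives

$$\mathbb P\Big(\theta\in\bigcap_iF_i\Big)=\prod_i\mathbb P(\theta\in F_i)\le\prod_iu_i^*.$$

Averaging over $\theta\sim\lambda$ yields $s\le\mathbb E\,\lambda(\bigcap_iF_i)\le\prod_iu_i^*$. ∎

**Lemma A.3.** *Let $S$ be finite, with $\mathfrak D(\theta,\theta')\le\Delta$ for all $\theta\in S$. If $\theta_1,\theta_2$ are i.i.d. in $S$, then $\mathbb E\,\mathfrak D(\theta_1,\theta_2)^2\le2\Delta^2$.*

*Proof.* Draw $Y\sim\omega_{X_{\theta'}}$. Given $Y$, draw each $Y_\theta$ according to an optimal coupling with $\omega_{X_\theta}$. The elements $f_\theta=Y_\theta-Y$ of $L^2$ satisfy $\|f_\theta\|\le\Delta$ and $\mathfrak D(\theta_1,\theta_2)\le\|f_{\theta_1}-f_{\theta_2}\|$. Averaging over $\theta_1,\theta_2$ gives

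$$\mathbb E\|f_{\theta_1}-f_{\theta_2}\|^2=2\mathbb E\|f_{\theta_1}\|^2-2\|\mathbb Ef_{\theta_1}\|^2\le2\Delta^2.\qquad∎$$

We now prove the theorem.

**Step 1: Reduction.** It suffices to prove (2) and (4) with each $T'\in(T,1)$ in place of $T$. Indeed, (4) is continuous in $T$. For (2), let $T_n\downarrow T$ and take $a^{(n)}\in\mathcal A_{T_n}$ with objective value at most $\Delta/(2\gamma_p)$. This sequence is bounded, and every limit point lies in $\mathcal A_T$. The same compactness argument shows that the minima in (2) and (5) exist.

Rename $T'$ as $T$, and put $s=1-T$. Take $S,\lambda,\nu,t_i$ from Lemmas A.1 and A.2. Then $0<t_i<1$, and $a_i=\epsilon_i(1/t_i-1)$ defines a point $a\in\mathcal A_T$.

Let $\theta_1,\theta_2$ be independent with law $\nu$. We have $\mathfrak D\ge2\gamma_pR_p$ on $S\times S$. Lemma A.3 and the triangle inequality give, respectively,

$$\Delta\ge\sqrt2\,\gamma_p\big(\mathbb ER_p(\theta_1,\theta_2)^2\big)^{1/2},\qquad\Delta\ge\gamma_p\max_{S\times S}R_p. \tag{7}$$

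**Step 2: One secret.** Let $X_i=g_i(\theta_1)$ and $X_i'=g_i(\theta_2)$. Let $V_i,V_i'$ be uniform on $[-\epsilon_i,\epsilon_i]$, independent of each other and of everything else.

The density of $X_i+V_i$ is at most $t_i/(2\epsilon_i)$, so its distribution function $\Phi_i$ is Lipschitz with that constant. The variable $W_i=|\Phi_i(X_i+V_i)-\Phi_i(X_i'+V_i')|$ has the law of $W$, and

$$|X_i-X_i'|+|V_i-V_i'|\ge\frac{2\epsilon_i}{t_i}W_i. \tag{8}$$

Since $|V_i-V_i'|\le2\epsilon_i$, it follows that

$$|X_i-X_i'|\ge2a_i\widetilde W_i,\qquad\widetilde W_i=\frac{W_i-t_i}{1-t_i}. \tag{9}$$

Given $W_i>t_i$, the variable $\widetilde W_i$ again has the law of $W$, by the formula for $\mathbb P(W>w)$.

**Step 3: Proof of (2).** The variable $|V_i-V_i'|$ has the law of $2\epsilon_iW$. Minkowski's inequality, (8) and (6) give

$$(\mathbb E|X_i-X_i'|^p)^{1/p}\ge\Big(\frac{2\epsilon_i}{t_i}-2\epsilon_i\Big)\frac{c_p}{\sqrt2}=\sqrt2\,c_pa_i.$$

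As $p\le2$, we get $(\mathbb ER_p^2)^{1/2}\ge(\mathbb ER_p^p)^{1/p}\ge\sqrt2c_pM_p(a)$. By (7), $\Delta\ge2\gamma_pc_pM_p(a)$.

By (9), the range of $g_i$ on $S$ has length at least $2a_i$. Hence $\max R_p\ge2d^{-1/p}\|a\|_\infty$. The second inequality in (7) completes the proof of (2).

**Step 4: Proof of (3).** Let $a$ be any point of $\mathcal A_T$, and put $x_i=\epsilon_i/a_i$. Then $\prod_i(1+x_i)\le e^L$. Superadditivity of the geometric mean gives $1+M_0(x)\le e^{L/d}$. Expanding the product gives $\sum_ix_i\le T/(1-T)$. Hölder's inequality gives $M_{p/(p+1)}(\epsilon)\le M_p(a)M_1(x)$. Therefore

$$M_p(a)\ge M_0(a)\ge N\bar\epsilon,\qquad M_p(a)\ge\frac{d(1-T)}TM_{p/(p+1)}(\epsilon). \tag{10}$$

Together with (2), this proves (3).

**Step 5: The second term of (4).** Return to the vector $a$ of Step 1. For each $\theta\in S$, the guess $g(\theta)$ misses with $\lambda$-probability at least $s$. The relation "$g(\theta)$ misses $\theta_0$" is symmetric. Averaging over $\nu\otimes\lambda$ therefore gives a point $\theta_0\in S$ such that

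$$B=\{\theta\in S:\ g(\theta_0)\text{ misses }\theta\}$$

has $\nu(B)\ge s$.

Draw $\theta$ from $\nu(\cdot\mid B)$. Put $Y_i=|g_i(\theta)-g_i(\theta_0)|/(2\epsilon_i)$ and $A_i=s/(2t_i)$. Then $Y_i>1/2$. For an integer $n\ge0$, the event $Y_i\le n+1/2$ confines $g_i(\theta)$ to $2n$ intervals of length $2\epsilon_i$. Its probability is thus at most $n/A_i$. It follows that $Y_i$ stochastically dominates $\lfloor A_iU\rfloor+1/2$.

Given $\lfloor A_iU\rfloor=n$, the mean of $A_iU$ is at most $n+1/2$. Jensen's inequality now gives

$$\mathbb E\ln Y_i\ge\mathbb E\ln\big(\lfloor A_iU\rfloor+\tfrac12\big)\ge\mathbb E\ln(A_iU)=\ln(A_i/e).$$

Average over $i$ and use $2\epsilon_iA_i\ge sa_i$. Some $\theta\in B$ must have $R_0(\theta,\theta_0)\ge sM_0(a)/e$. By (7) and (10), $\Delta\ge\gamma_0sN\bar\epsilon/e$.

**Step 6: The first term of (4).** If $L>1/6$, then $s^5<e^{-5/6}<1/(2ec_0)$, and Step 5 suffices. Assume $L\le1/6$.

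Let $E$ be the event that $W_i>t_i$ for every $i$, and put $\beta=\mathbb P(E)$. We have $\mathbb P(W_i\le t_i)\le2t_i$ and $\sum_it_i\le-\sum_i\ln(1-t_i)\le L$. Hence $\beta\ge1-2L\ge2/3$.

Since $\widetilde W_i\le1$,

$$\mathbb E[\mathbf 1_E\ln\widetilde W_i]\ge\mathbb E[\mathbf 1_{W_i>t_i}\ln\widetilde W_i]\ge-3/2.$$

By (9) and Jensen's inequality conditional on $E$,

$$(\mathbb ER_0^2)^{1/2}\ge2M_0(a)\sqrt\beta\,e^{-3/(2\beta)}.$$

Using $\ln\beta\ge-(1-\beta)/\beta$, we obtain

$$\sqrt\beta\,e^{-3/(2\beta)}\ge e^{-3/2}e^{-2(1-\beta)/\beta}\ge e^{-3/2}e^{-6L}.$$

Now (7) and (10) give $\Delta\ge2\gamma_0c_0s^6N\bar\epsilon$. ∎

### A.2 Proof of Theorem 5.2

The lower bounds follow from Theorem 4.1. For the upper bounds, say that $x\in\mathbb Z^d$ *avoids* $z\in\mathbb Z^d$ if $x_i\ne z_i$ for all $i$.

**Lemma A.4.** *Let $x^1,\dots,x^n\in\mathbb Z^d$, and suppose every $z\in\mathbb Z^d$ is avoided by at least $(1-T)n$ of them. Then*

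$$\kappa_p(T)\le\sqrt2\,D_p/N,\qquad D_p=\max_{j,j'}M_p(x^j-x^{j'}).$$

*Proof.* Taking $z=x^1$ shows that $D_p\ge1$. Use the family $\mathcal N(\theta,I_n)$, with $\theta$ uniform on the standard basis, and the secrets $g(\theta)=\sum_j\theta_jx^j$. Always release $0$. Then $\Delta=1$. Distinct basis vectors are at distance $\sqrt2$, so $\gamma_p=1/(\sqrt2D_p)$.

Give every secret the tolerance $\bar\epsilon<1/2$. Each coordinate of a guess is then accurate for at most one integer, so $\Pi\le T$. Let $\bar\epsilon\uparrow1/2$. ∎

**Upper bounds in (a) and (b).** Fix $T$ and an integer $K\ge2$. Put $m=\lceil d/(KL)\rceil+1$. Let $\pi_1,\dots,\pi_d$ cycle through all permutations of $\{0,\dots,K-1\}$. Define

$$x_i(j,u)=m\pi_i(j)+u_i,\qquad0\le j<K,\quad u\in\{0,\dots,m-1\}^d.$$

Given $z\in\mathbb Z^d$, let $d_j$ count the indices $i$ with $\lfloor z_i/m\rfloor=\pi_i(j)$. Then $\sum_jd_j\le d$. By convexity, the fraction of vectors that avoid $z$ is

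$$\frac1K\sum_j(1-1/m)^{d_j}\ge(1-1/m)^{d/K}\ge e^{-d/(K(m-1))}\ge1-T.$$

So Lemma A.4 applies.

Two vectors with the same $j$ differ by at most $m$ in each coordinate. For $j\ne j'$, they differ by at most $m(|\pi_i(j)-\pi_i(j')|+1)$ in coordinate $i$. As $d\to\infty$, we have $mK/N\to1$. Also, the empirical law of $(\pi_i(j),\pi_i(j'))$ converges to that of a uniform pair $(J,J')$ of distinct elements. With $Y_K=(|J-J'|+1)/K\in[2/K,1]$, this gives

$$\limsup_{d\to\infty}\frac{D_p}N\le\begin{cases}(\mathbb EY_K^p)^{1/p},&p>0,\\ \exp(\mathbb E\ln Y_K),&p=0.\end{cases}$$

As $K\to\infty$, $Y_K$ converges in law to $W$. On $[0,1]$, the function $y^p$ is continuous, and $\ln y$ is upper semicontinuous and bounded above. By (6), the right side has upper limit at most $c_p/\sqrt2$. Hence $\kappa_p(T)\le c_p$. ∎

For (c), we construct vectors such that every pair is either tied in some coordinate or close in all coordinates.

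**Lemma A.5.** *For every large prime power $q$, there is a set $Q\subseteq\mathbb F_q^2$ of size $O(q\ln q)$ that cannot be covered by at most $q$ lines with distinct directions.*

*Proof.* Kahn [11] proved that, for an absolute constant $A$, a random set of $\lceil A(q+1)\ln(q+1)\rceil$ lines in a projective plane of order $q$ has cover number $q+1$ with probability tending to $1$. That is, no $q$ points meet all the chosen lines. By duality, the projective plane over $\mathbb F_q$ contains a set $P$ of $O(q\ln q)$ points that no $q$ lines cover.

By averaging, some line $\ell$ contains $O(\ln q)$ points of $P$. Take $\ell$ as the line at infinity. The group $GL_2(\mathbb F_q)$ acts transitively on $\ell$. For a uniform element $\phi$, the expected size of $P\cap\phi(P)\cap\ell$ is therefore $|P\cap\ell|^2/(q+1)<1$. Choose $\phi$ making this set empty, and put $Q=(P\cup\phi(P))\setminus\ell$.

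Suppose at most $q$ lines with distinct directions cover $Q$. Add lines until exactly $q$ directions occur. The lines then cover all but one point of $\ell$. That point is absent from $P$ or from $\phi(P)$, so one of these sets is covered by $q$ lines, a contradiction. ∎

**Upper bound in (c).** Take $Q$ from Lemma A.5. Put $r=\lceil\log_2|Q|\rceil$, and fix a surjection $\psi:\{0,1\}^r\to Q$. Let $k$ be the least integer with $2^k>r^2$. In each direction $l$, number the $q$ lines, and let $\operatorname{line}_l(w)$ be the number of the line through $\psi(w)$. Write $\oplus$ for addition modulo $2$, and $\langle j\rangle$ for the integer with binary digits $j$.

The vectors are indexed by $(\tau,j,u,w)$, where $\tau\in\{0,1\}$, $\ j,u\in\{0,1\}^k$ and $w\in\{0,1\}^r$. Their coordinates are of three types.

1. For each $l\le k$, the two values $2(j_l\oplus\tau)+u_l$ and $2(j_l\oplus\tau)+(u_l\oplus\tau)$.
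2. For each $l\le r$, the value $2\langle j\rangle+(w_l\oplus\tau)$.
3. For each of the $q+1$ directions $l$, the value $2\operatorname{line}_l(w)+\tau$.

Thus $d>q$, and the number of vectors is $n=2\cdot4^k\cdot2^r\le Cq\ln^5q$ for an absolute constant $C\ge1$.

*Claim 1: $D_0\le3$.* Compare the vectors with indices $(\tau,j,u,w)$ and $(\tau',j',u',w')$.

- If $\tau=\tau'$, a type 3 coordinate agrees, because $\psi(w)$ and $\psi(w')$ lie on a common line.
- If $\tau\ne\tau'$ and $j_l\ne j_l'$ for some $l$, then $j_l\oplus\tau=j_l'\oplus\tau'$. Also, either $u_l=u_l'$ or $u_l\oplus\tau=u_l'\oplus\tau'$. So a type 1 coordinate agrees.
- If $\tau\ne\tau'$, $j=j'$ and $w\ne w'$, a type 2 coordinate agrees.
- In the remaining case, $j=j'$ and $w=w'$, so all coordinates differ by at most $3$.

In the first three cases the geometric mean of the differences is zero, and in the last it is at most $3$.

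*Claim 2: Every $z\in\mathbb Z^d$ is avoided by some vector.* For $l\le k$, let $\alpha,\beta$ be the two corresponding type 1 entries of $z$. Call $(\tau,b)$ *blocked at $l$* if, with $j_l=b$, both choices of $u_l$ agree with $z$ in one of these coordinates. Each coordinate agrees for at most one choice of $u_l$. Blocking therefore requires, for some bit $x$,

$$\alpha=2(b\oplus\tau)+x,\qquad\beta=2(b\oplus\tau)+(x\oplus1\oplus\tau).$$

The parity of $\alpha+\beta$ determines $\tau$, and then $\lfloor\alpha/2\rfloor$ determines $b$. So at most one pair is blocked at each $l$.

Let $J_\tau$ consist of those $j$ for which no $(\tau,j_l)$ is blocked at $l$. For $j\in J_\tau$, some $u$ avoids $z$ in all type 1 coordinates. Both $J_0$ and $J_1$ are nonempty, and $|J_0||J_1|\ge2^k>r^2$. Fix $\tau$ with $|J_\tau|>r$, and put $\tau'=1-\tau$.

There are only $r$ type 2 entries of $z$. Hence some $j\in J_\tau$ has neither $2\langle j\rangle$ nor $2\langle j\rangle+1$ among them. For a suitable $u$, the vector $(\tau,j,u,w)$ then avoids $z$ in types 1 and 2 for *every* $w$.

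Next, take any $j'\in J_{\tau'}$ and a suitable $u'$. Choosing the bits of $w'$ separately gives *one* vector $(\tau',j',u',w')$ that avoids $z$ in types 1 and 2.

If all type 3 entries of $z$ have parity $\tau$, this last vector avoids $z$. Otherwise at most $q$ of them have parity $\tau$. These specify at most $q$ lines with distinct directions, which miss some $\psi(w)\in Q$. Then $(\tau,j,u,w)$ avoids $z$. This proves Claim 2.

For $T$ close to $1$, let $q$ be the largest power of two with $Cq\ln^5q\le1/(1-T)$. Then $(1-T)n\le1$, so Lemma A.4 applies. Maximality of $q$ and $\ln q\le L$ give $1/q=O((1-T)L^5)$. In particular $L\le d$, and so $N\ge d/(2L)$. Therefore

$$\kappa_0(T)\le\frac{3\sqrt2}N=O(L/q)=O\big((1-T)L^6\big).\qquad∎$$

### A.3 Proof of Proposition 6.1

Since $\mathfrak D\ge\sqrt d\,R_2$, we have $2\gamma_2\ge\sqrt d$. Inequality (2) with $p=2$ gives $\Delta\ge G$. By (10),

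$$G\ge\frac{1-T}{\sqrt3\,T}\|\epsilon\|_{2/3},\qquad G\ge\max\{1,\sqrt{d/3}\}\,N\bar\epsilon.$$

For equal tolerances, the point $a_i=N\bar\epsilon$ lies in $\mathcal A_T$ and attains the second bound.

We next check that $y$ minimizes $\sum_i\epsilon_i/y_i$ over positive vectors with $\|y\|_*\le1$. For $d\le3$ this holds because $\|\cdot\|_*=\|\cdot\|_\infty$. For $d>3$, each $y_i$ minimizes $\epsilon_i/x+x^2/(2\alpha^3)$ over $0<x\le1$. Summing over $i$ and using $\sum_iy_i^2=3$ proves the assertion.

Every $a\in\mathcal A_T$ therefore satisfies

$$\Lambda/\|a\|_*\le\sum_i\epsilon_i/a_i\le T/(1-T),$$

which gives the lower bound on $G$. Conversely, $a=(\Lambda/L)y$ has $\sum_i\epsilon_i/a_i=L$. Hence $\prod_i(1+\epsilon_i/a_i)\le e^L$, so $a\in\mathcal A_T$ and $G\le\Lambda/L$. ∎

### A.4 Proof of Proposition 6.2

**Lemma A.6.** *For every $h\in(0,\infty)^d$, some $d\times3$ matrix has row lengths $h_i$ and operator norm at most $\|h\|_*$.*

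*Proof.* The numbers $h_i^2/\|h\|_*^2$ lie in $[0,1]$ and sum to at most $3$. Append three equal nonnegative numbers to make the sum $3$. The resulting vector is majorized by $(1,1,1,0,\dots,0)$.

Horn's theorem [8] states that a vector majorized by a given real spectrum is the diagonal of a real symmetric matrix with that spectrum. Here the matrix has the form $PP^{\mathsf T}$, where $P$ has three orthonormal columns. Take the first $d$ rows of $\|h\|_*P$. ∎

**Distortion.** Put $\eta=\|\epsilon\|_2$. By Cauchy–Schwarz,

$$\|w\|_2^2=\sum_i\epsilon_ia_i+\eta^2\le\sqrt3\,\eta G+\eta^2,$$

so $\|w\|_2\le2\sqrt{\eta G}+\eta$. As $\|\cdot\|_*\le\|\cdot\|_2$,

$$\|Z\|_2\le\|h\|_*+\|v\|_2\le G+2\eta+2\|w\|_2\le G+4\sqrt{\eta G}+4\eta=\bar\Delta.$$

Taking absolute values of the standard deviations does not increase the distance from $\theta$.

**Privacy.** Fix $z\in\mathbb R^d$, and put $p_i(\xi)=\mathbb P(|Z_i-z_i|\le\epsilon_i\mid\xi)$. Uniformity of $V_i$ gives $p_i(\xi)\le\epsilon_i/v_i<1$. By Archimedes' theorem, $(H\xi)_i$ is uniform on $[-h_i,h_i]$, so $\mathbb Ep_i(\xi)\le\epsilon_i/h_i$. The choice of $w_i$ ensures that $h_i(1-\epsilon_i/v_i)=b_i$.

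The coordinates of $Z$ are independent given $\xi$. Jensen's inequality and $\ln(1-x)\ge-x/(1-x)$ give

$$\begin{aligned}
\mathbb P\big(|Z_i-z_i|>\epsilon_i\text{ for all }i\big)
&=\mathbb E\prod_i(1-p_i(\xi))\ \ge\ \exp\Big(\sum_i\mathbb E\ln(1-p_i(\xi))\Big)\\
&\ge\exp\Big(-\sum_i\frac{\epsilon_i/h_i}{1-\epsilon_i/v_i}\Big)=1-T_0.
\end{aligned}\tag{11}$$

Moreover, $1-T_0>\prod_i(1-\epsilon_i/b_i)\ge1-T$.

Extend $Z$ by zeros in the non-secret coordinates, and give the attacker $Y=\theta+Z$, which determines $\theta'$. An attack succeeds exactly when

$$|Z_i-(g_i(Y)-\hat g_i(Y))|\le\epsilon_i\quad\text{for some }i.$$

Conditioning on $Z$ shows that the laws of $(Y,Z)$ and $(\theta,Z)$ are within total variation distance $\delta$. Under the second law the two components are independent, so (11) bounds the probability of this event by $T_0$. Hence $\Pi\le T_0+\delta$.

For a uniform prior on a box with sides $s_i$, we have $\delta\le\bar\Delta\sum_i1/s_i$. This is at most $T-T_0$ once the sides are long enough. Finally, Proposition 6.1 gives $\Delta_{\rm opt}\ge G$ and $\eta/G\le\zeta$, which proves the stated chain of inequalities. ∎
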